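# Limits on Learning from Examples, Directly from Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Pitt and Valiant that, unless R = NP, distribution-free learning is infeasible for (a) k-term-DNF, for each k ≥ 2, (b) Boolean threshold functions, and (c) μ-formulas. One construction serves all three classes. A satisfying assignment is read off from the way a hypothesis accepts a single example, so that no coloring or integer programming problem intervenes. The only result assumed is the NP-completeness of satisfiability.

Categories and Subject Descriptors: F.1.3 **[Computation by Abstract Devices]**: Complexity Classes; I.2.6 **[Artificial Intelligence]**: Learning

General Terms: Theory

Additional Key Words and Phrases: Certificates, proper learning, read-once formulas, satisfiability

## 1. *Introduction*

A learning problem can be hard merely because the answer must be written in a prescribed form. Pitt and Valiant [10] established this for three simple classes of Boolean concepts. The aim here is to derive all three results from one observation.

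A hypothesis that accepts an example does so on account of certain features, which form a *certificate*. We let the features be the literals of a CNF formula φ. One negative example for each clause forces the certificate to meet that clause. A few more examples keep it from containing a literal together with its complement. The certificate then satisfies φ.

We work in the model of [10, 11]. An *example* is an assignment to a finite set of Boolean features, and we identify it with the set of features that have value 1. For a program f, let T(f) be the larger of its size and the number of features.

*Definition* 1.1. A class F is *learnable by* a class G if there are a randomized algorithm and a polynomial p with the following property. Let f ∈ F and ε > 0, and let D⁺ and D⁻ be any distributions on the examples accepted and rejected by f, respectively. Given ε and independent draws from D⁺ and D⁻, the algorithm stops within p(T(f), 1/ε) steps and outputs some h ∈ G. With probability at least 1 − ε, the error of h is less than ε under each of the two distributions. When G = F we say that F is *learnable*.

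A *sample* is a list of examples labeled positive or negative. A program is *consistent* with the sample if it accepts the former and rejects the latter. R is the class of sets decidable in randomized polynomial time with one-sided error, now usually written RP.

Section 2 compares the argument with earlier ones. Section 3 gives the construction and treats k-term-DNF, and Sections 4 and 5 treat the other two classes. The classes are these:

*k-term-DNF.* Disjunctions of at most k terms, a term being a conjunction of features and negated features. The dual class is *k-clause-CNF*. A formula without negations is *monotone*.

*μ-formulas.* Formulas over AND, OR, and NOT in which no feature appears twice.

*Boolean threshold functions.* Rules that accept X iff |X ∩ W| ≥ t, for a set W of features and an integer t ≥ 0.

## 2. *Previous Work*

The results proved here are Theorems 3.2, 3.8, 4.1, and 5.1 and Corollary 3.4 of [10]. That paper obtains the k-term-DNF result from hypergraph coloring, whose hardness it takes from Set Splitting when k = 2 and from Graph k-Colorability when k ≥ 3 [4]. A consistent formula is first made monotone and then converted into a coloring. For μ-formulas, every variable is shown to occur positively, after which a case analysis on the root yields a coloring. Threshold functions require a separate reduction from integer programming.

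The simplest earlier proof we know for DNF is the textbook reduction from Graph 3-Colorability [8, Sect. 1.4]. Once the hardness of coloring is granted, it is about as long as our argument for DNF. It extends to k ≥ 3, but cannot reach k = 2, since graph 2-coloring is easy. The proof below does without the reductions from satisfiability to coloring and treats all k ≥ 2 alike. Stronger hardness results for DNF are known [1, 5, 9], but they rest on deep inapproximability theorems.

Several ingredients are borrowed. Lemma 3.1 is the simulation used in [10], and we reprove it. The closure of a term's accepted examples under intersection is the point of the proof in [8]. For k = 2, our sample is the one that results from composing the standard reduction from satisfiability to Set Splitting with the examples of [10]. Haussler [6] also encoded a satisfying assignment in a single conjunction, for a different concept class. The use of lowest common ancestors in Section 4 is familiar from the theory of read-once functions [2, 7].

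What we add is a construction uniform in k, and the decoding of one certificate in place of a whole coloring. This decoding removes the passage to monotone formulas and the case analysis for μ-formulas. It also lets the same examples serve for threshold functions.

## 3. *Hard Examples from Satisfiability*

Satisfiability of CNF formulas is NP-complete [3]. Let φ be such a formula on variables v₁, …, vₙ, with each clause regarded as a nonempty set of literals. By adding a fresh variable and a clause, we may assume that {v₁} is a clause. This assumption matters only in Section 5.

LEMMA 3.1. *Let F and G be among the classes of Section 1. Suppose that a sample with examples of both signs can be computed from φ in polynomial time, such that*

(i) *if φ is satisfiable, some f ∈ F of polynomial size is consistent with the sample, and*

(ii) *if some h ∈ G is consistent with the sample, φ is satisfiable.*

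*If F is learnable by G, then R = NP.*

PROOF. Let the sample have s ≥ 2 examples. Run the learner with ε = 1/s, taking D⁺ and D⁻ uniform on the positive and negative examples. Stop it after the polynomial time allowed for a target as in (i). Answer "satisfiable" iff it has output a member of G consistent with the sample, which can be checked in polynomial time. By (ii), this answer is never given wrongly.

Every example has weight at least ε, so a hypothesis with both errors below ε is consistent. Hence, by (i), a satisfiable φ is recognized with probability at least 1 − ε ≥ 1/2. □

Fix k ≥ 2. For each variable vᵢ we form a *block* Bᵢ of k features. Two of them are named by the literals vᵢ and v̄ᵢ, and the other k − 2 are dummies. (As features, vᵢ and v̄ᵢ take their values independently.) There is one further feature z. Put

$$U = B_1\cup\dots\cup B_n, \qquad N_i=(U\setminus B_i)\cup\{z\}.$$

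The sample Sₖ consists of the following examples.

| Positive | Negative |
|---|---|
| U | U ∖ C, for each clause C |
| Nᵢ ∪ {b}, for each i and each b ∈ Bᵢ | Nᵢ, for each i |

Call Y ⊆ U a *certificate* for h if h accepts every X with Y ⊆ X ⊆ U.

LEMMA 3.2. *If h rejects U ∖ C for every clause C, and has a certificate Y with at most one feature in each block, then φ is satisfiable.*

PROOF. If Y missed a clause C, then Y ⊆ U ∖ C ⊆ U, and h would accept U ∖ C. So Y meets every clause. It contains no complementary pair, so all of its literals can be made true at once. □

### 3.1 ONE TERM GIVES THE ASSIGNMENT

THEOREM 3.3. *Let k ≥ 2. Unless R = NP, monotone k-term-DNF is not learnable by k-term-DNF. In particular, neither of these classes is learnable.*

PROOF. We verify the conditions of Lemma 3.1 for Sₖ.

(i) Let A₁ be the set of true literals of a satisfying assignment. Split the rest of U into sets A₂, …, Aₖ, each with one feature from every block. Let Mⱼ be the conjunction of the features in Aⱼ, and put

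$$f = M_1 \vee zM_2\vee\dots\vee zM_k. \tag{1}$$

The example U contains A₁, and Nᵢ ∪ {b} contains z and the set Aⱼ to which b belongs. So f accepts both. The example U ∖ C lacks z and a member of A₁, and Nᵢ lacks a member of every Aⱼ. So f rejects both.

(ii) Let h be a consistent k-term-DNF formula. Choose a term M of h that accepts U, and let Y be the set of its unnegated features. Then Y ⊆ U and M negates no feature of U, so Y is a certificate.

Fix i. A term that accepts two examples also accepts their intersection. Any two of the k positive examples Nᵢ ∪ {b} intersect in the negative example Nᵢ, so they require k different terms. Therefore *every* term of h accepts one of them. In particular M does, so Y ⊆ Nᵢ ∪ {b} for some b, and Y has at most one feature in Bᵢ. By Lemma 3.2, φ is satisfiable. □

### 3.2 THE DUAL CLASS

COROLLARY 3.4. *Theorem 3.3 holds with k-clause-CNF in place of k-term-DNF.*

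PROOF. Complement every example of Sₖ and reverse every label. By De Morgan's laws, a formula is consistent with the new sample iff exchanging its ANDs and ORs makes it consistent with Sₖ. Lemma 3.1 now applies. □

## 4. *The Same Sample Is Hard for μ-Formulas*

THEOREM 4.1. *Unless R = NP, the class of μ-formulas is not learnable.*

PROOF. We apply Lemma 3.1 to S₂. Condition (i) holds because (1) is a μ-formula when k = 2.

For (ii), let h be a consistent μ-formula, written with binary AND and OR gates and with negations only at the leaves. Mark the root, which is true on U. Working downward, mark both children of each marked AND, and exactly one child of each marked OR, choosing a child that is true on U. All marked nodes are true on U, and they stay true as long as the marked leaves do. Hence the set Y of features of U at marked leaves is a certificate, and these features occur unnegated.

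Suppose that Y contains both features a, b of a block Bᵢ. Their lowest common ancestor has two marked children, so it is an AND gate $g_a\wedge g_b$, where a occurs only in $g_a$ and b only in $g_b$. Adding a to Nᵢ changes the value of h, so it must change the value of this gate. It cannot affect $g_b$, and it can only raise $g_a$. Therefore

$$g_a(N_i)=0 \quad\text{and}\quad g_b(N_i)=1.$$

The same reasoning with a and b exchanged gives $g_a(N_i)=1$, a contradiction. So Y has at most one feature in each block, and φ is satisfiable by Lemma 3.2. □

## 5. *Threshold Functions Need One Change of Label*

THEOREM 5.1. *Unless R = NP, the class of Boolean threshold functions is not learnable.*

PROOF. Take k = 2. Keep U positive and each U ∖ C negative, but now label each Nᵢ *positive*. The other examples are not needed. We verify the conditions of Lemma 3.1.

(i) Let A be the set of true literals of a satisfying assignment, and let W = A ∪ {z}. The examples U and Nᵢ each contain exactly n features of W, while U ∖ C contains fewer. So the rule |X ∩ W| ≥ n is consistent.

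(ii) Let the rule |X ∩ W| ≥ t be consistent. Then Y = W ∩ U is a certificate. Since U is accepted and U ∖ {v₁} is rejected, t = |Y|. Since Nᵢ is accepted,

$$|Y| \le |N_i\cap W| \le |Y|-|Y\cap B_i|+1.$$

Thus |Y ∩ Bᵢ| ≤ 1 for every i, and φ is satisfiable by Lemma 3.2. □

## 6. *Conclusion*

The three classes are hard to learn for a common reason. In each, a few examples force some certificate for U to take at most one feature from every block, while leaving the choice of that feature free. For k-term-DNF this follows from the pigeonhole principle, for μ-formulas from the behavior of one gate, and for threshold functions from one inequality.

The further results of [10] on hypotheses with more than k terms and on heuristic rules have not been treated here. Our pigeonhole step fails as soon as one extra term is allowed. It would be interesting to know whether the hardness of learning 2-term-DNF by any constant number of terms [1] has a comparably direct proof.
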